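# Necessary and Sufficient Conditions for Quadratically Stable Data-Driven Nash Equilibrium Seeking under Partial-Decision Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when noisy local data suffice for Nash equilibrium (NE) seeking by unknown linear agents under linear time-invariant (LTI) control. The game is quadratic and equality constrained with a unique NE, the communication digraph is strongly connected, the exosystems are known, and the noise in the recorded state derivatives obeys an ellipsoidal bound. We prove that some LTI controller, possibly centralized and of any order, reaches the NE for all data-consistent models with a common quadratic Lyapunov function if and only if one semidefinite program (SDP) per agent is feasible. An explicit distributed controller then does so as well. The SDPs involve neither the game nor the graph, and no monotonicity, weak-coupling, or excitation assumption is made. For exosystems with imaginary spectrum, each SDP splits without loss into a stabilization test and one eigenvalue test per frequency. For constant disturbances and full-rank data, the same separation holds without a common Lyapunov function.

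## 1 Introduction

In many networked systems, the decision of an agent is the output of a physical process, and its cost depends on decisions that it cannot observe. Consensus-based estimation handles this partial-decision information for integrator agents (Ye and Hu, 2017; Gadjov and Pavel, 2019). Internal models extend NE seeking to disturbed agents with richer dynamics (Romano and Pavel, 2019; Guo and De Persis, 2019). These designs start from a model of each agent.

When only a noisy record is available, one controller must serve every model that explains the record. For stabilization with a common quadratic Lyapunov function, exact conditions are known (van Waarde et al., 2022; Bisoffi et al., 2022). For output regulation, Trentelman et al. (2020) give exact conditions for noise-free data with a measured exosignal, and Liu et al. (2025) give sufficient conditions for noisy data.

Wang et al. (2026a) brought this approach to equality-constrained games under partial-decision information. Their main result, Theorem 4.1, guarantees convergence if local SDPs containing a small-gain inequality are feasible. Three questions remain: (i) which data permit NE seeking; (ii) whether strong coupling or decentralization calls for better data; and (iii) how much more NE seeking demands of the data than stabilization does.

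This paper answers these questions for LTI controllers, assuming a unique NE, a strongly connected digraph, known exosystems, and ellipsoidally bounded derivative noise. The contributions are as follows.

- Local SDPs are shown to be necessary for any centralized design with a common quadratic Lyapunov function, and sufficient for a distributed one (Theorem 4.1).
- Imaginary exosystem modes, of any multiplicity, are removed from the SDPs and replaced by eigenvalue tests. This gives the exact noise threshold for such designs (Corollary 4.1). Under a strict noise bound, decentralization also costs nothing in certified decay rate (Corollary 4.2).
- For constant disturbances and full-rank data, the Lyapunov requirement is dropped. NE seeking is possible exactly when stabilization is possible and one matrix per agent is positive definite (Theorem 5.1).

The closest results relate to these as follows.

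- **Compared with Wang et al. (2026a,b),** sufficient conditions are replaced by necessary and sufficient ones. The SDPs in Theorem 4.1 of the first paper, as printed, are infeasible for three or more agents, even with perfect data (Proposition 4.1). The later paper, which studies a spiking implementation, requires full-rank data and an acyclic graph that carries all cost couplings. Here the couplings are unrelated to the graph, and the game need not be monotone.
- **Compared with model-based robust control,** the uncertainty here has one block per agent, may be unbounded, and must be handled by a distributed controller. The proofs adapt three ideas from that literature: reducing dynamic to static state feedback (Khargonekar et al., 1988), regulation under norm-bounded uncertainty (Abedor et al., 1995), and treating imaginary-axis zeros separately (Scherer, 1992). Section 5 uses the low-gain integrator of Davison (1976). The new step there is an integral gain that works for the whole data-consistent set.

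### 1.1 Notation

The symbols $M^*$, $M^\dagger$, and $\sigma_k(M)$ denote the conjugate transpose, pseudoinverse, and $k$th largest singular value of $M$. We write $\operatorname{He}(M)=M+M^*$ and $\partial=d/dt$. A contraction is a real matrix of spectral norm at most one. The closed right half-plane is $\overline{\mathbb C}_+$, and $0$ counts as imaginary. Two standard results are used.

*Petersen's lemma* (Petersen, 1987). For real symmetric $M$ and real $L_1,L_2$, one has $M+\operatorname{He}(L_1\Upsilon L_2)\prec0$ for all contractions $\Upsilon$ if and only if $M+\kappa L_1L_1^\top+\kappa^{-1}L_2^\top L_2\prec0$ for some $\kappa>0$.

*Projection lemma* (Skelton et al., 1998). For Hermitian $M$, some complex $K$ satisfies $M+\operatorname{He}(L_1KL_2)\prec0$ if and only if $M$ is negative definite on $\ker L_1^*$ and on $\ker L_2$.

## 2 Problem Formulation

Agent $i\in\mathcal I=\{1,\dots,N\}$ obeys

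$$\dot x_i=A_ix_i+B_iu_i+D_iw_i,\qquad y_i=C_ix_i,\qquad \dot w_i=E_iw_i, \tag{1}$$

where $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$, and $y_i\in\mathbb R^{p_i}$. The matrices $A_i,B_i,C_i,D_i$ are unknown, and $w_i$ is not measured. Stacked vectors carry no index. Let $p=\sum_ip_i$, and define $\mathbf M_i$ by $y_i=\mathbf M_iy$.

**Assumption 2.1.** Each $E_i$ is known and has its spectrum in $\overline{\mathbb C}_+$.

Agent $i$ receives messages from agent $j$ when $a_{ij}>0$. Otherwise $a_{ij}=0$.

**Assumption 2.2.** The digraph with weights $a_{ij}$ is strongly connected.

Agent $i$ minimizes

$$J_i=y_i^\top Q_{ii}y_i+F_{ii}y_i+\sum_{j\ne i}y_i^\top Q_{ij}y_j\quad\text{subject to}\quad R_iy_i=h_i, \tag{2}$$

where $Q_{ii}\succ0$ and $h_i\in\operatorname{im}R_i$. Terms independent of $y_i$ are omitted. An NE is a profile at which each $y_i$ solves (2) for the given decisions of the others.

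Write $\nabla_iJ_i=\bar Q_iy+F_{ii}^\top$. By convexity, $y_i$ is a best response exactly when $(I-R_i^\dagger R_i)\nabla_iJ_i$ and $R_i^\dagger(R_iy_i-h_i)$ vanish. These vectors are orthogonal, so the condition is $\Gamma_iy=b_i$, where

$$\Gamma_i=(I-R_i^\dagger R_i)\bar Q_i+R_i^\dagger R_i\mathbf M_i,\qquad b_i=R_i^\dagger h_i-(I-R_i^\dagger R_i)F_{ii}^\top. \tag{3}$$

Hence the NEs are the solutions of $\Gamma y=b$, with $\Gamma=\operatorname{col}(\Gamma_1,\dots,\Gamma_N)\in\mathbb R^{p\times p}$.

**Assumption 2.3.** The NE exists and is unique, that is, $\Gamma$ is nonsingular.

Assumptions 2.1–2.3 are implied by those of Wang et al. (2026a). As there, $F_{ii}$ and $h_i$ act as constant exogenous inputs. When they vary, $b$ ranges over $\mathbb R^p$.

**Problem 1.** Find a controller such that (i) the closed loop with $w=0$ and $b=0$ is exponentially stable; and (ii) $y(t)\to y^*=\Gamma^{-1}b$ for every $b$ and all initial states of the agents, exosystems, and controller.

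## 3 The Control Framework

### 3.1 The NE Model and Communication Protocol

Agent $i$ keeps a state $z_i\in\mathbb R^p$. Its regulation error and its message are

$$e_i=y_i-\mathbf M_iz_i,\qquad \hat y^i=z_i+\theta\mathbf M_i^\top e_i,\qquad\theta\in\{0,1\}. \tag{4}$$

For $\theta=1$, the $i$th block of $\hat y^i$ is the actual decision $y_i$, as in Wang et al. (2026a). For $\theta=0$, the agents exchange virtual decisions and track them, as in Tang and Yi (2023). With $\delta>0$, the update is

$$\dot z_i=\delta\sum_ja_{ij}(\hat y^j-\hat y^i)-\delta\Gamma_i^\top(\Gamma_i\hat y^i-b_i). \tag{5}$$

This is a version of the consensus-plus-projection flow for linear equations (Shi et al., 2017). Tatarenko and Wey Hacker (2025) also avoid monotonicity in quadratic games by recasting the optimality conditions as a convex problem.

Let $L$ be the graph Laplacian, and let $\varpi$ be its positive left null vector with $\sum_i\varpi_i=1$. Put $\mathcal H=L\otimes I_p+\operatorname{blkdiag}(\Gamma_i^\top\Gamma_i)$ and $\mathcal D=\operatorname{diag}(\varpi)\otimes I_p$. Since $\varpi^\top L=0$,

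$$z^\top\mathcal D\mathcal Hz=\tfrac12\sum_{i,j}\varpi_ia_{ij}\|z_i-z_j\|^2+\sum_i\varpi_i\|\Gamma_iz_i\|^2. \tag{6}$$

This form vanishes only if all $z_i$ equal one vector in $\ker\Gamma$. It is therefore positive definite under Assumptions 2.2 and 2.3.

### 3.2 The Internal Model

Let $\mu_i^E$ be the minimal polynomial of $E_i$, and let $\mu_i=\operatorname{lcm}(s,\mu_i^E)$. For a monic polynomial $\mu$, let $\mu^+$ be the monic factor that contains its roots with positive real part. Thus $\mu_i^+=1$ when $E_i$ has imaginary spectrum.

The internal model of a polynomial $\mu$ of degree $k$ is the equation $\mu(\partial)\phi_i=e_i$. With $\eta_i=\operatorname{col}(\phi_i,\dots,\partial^{k-1}\phi_i)$, it reads

$$\dot\eta_i=\Sigma_i\eta_i+\hat\Sigma_ie_i. \tag{7}$$

It consists of $p_i$ copies of a controllable single-input pair. Agent $i$ uses $\mu=\mu_i$. Because $s$ divides $\mu_i$, some linear function of $\eta_i$ has derivative $e_i$.

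### 3.3 The Stabilizing Controller

The loop is closed by

$$u_i=K_i\xi_i,\qquad \xi_i=\operatorname{col}(x_i,\eta_i). \tag{8}$$

The estimates enter only through $e_i$. This keeps the game and the graph out of the design of $K_i$.

## 4 Data-Driven NE Seeking with a Common Lyapunov Function

Each agent samples $x_i,u_i,y_i$ and an approximation of $\dot x_i$ at $T$ instants. The resulting matrices $X_i^-,U_i^-,Y_i^-,X_i^+$ satisfy

$$X_i^+=A_iX_i^-+B_iU_i^-+D_iW_i^-+\Pi_i^-,\qquad Y_i^-=C_iX_i^-, \tag{9}$$

where the disturbance samples $W_i^-$ and the noise $\Pi_i^-$ are unknown. This is the plant part of the experiment in Wang et al. (2026a).

**Assumption 4.1.** A matrix $\Delta_i$ with $\Pi_i^-\Pi_i^{-\top}\preceq\Delta_i\Delta_i^\top$ is known.

We drop the index $i$ in arguments about one agent. As $D$ and $w(0)$ vary, $Dw$ ranges over all $\mathbb R^n$-valued solutions of $\mu^E(\partial)d=0$. To see this, take a $w(0)$ whose annihilating polynomial is $\mu^E$.

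Following Hu et al. (2025), let the rows of $\mathcal M$ sample a basis of the scalar solutions. Define $X,U,Y,\dot X$ by multiplying $X^-,U^-,Y^-,X^+$ on the right by $I-\mathcal M^\dagger\mathcal M$, and put $V=\operatorname{col}(X,U)$. The pairs $Z=[A\ B]$ that explain the record for some disturbance and some admissible noise form the set

$$\mathcal C=\{Z:(\dot X-ZV)(\dot X-ZV)^\top\preceq\Delta\Delta^\top\}.$$

Let $Z_0=\dot XV^\dagger$, $\Pi_0=\dot X-Z_0V$, and $\Omega=\Delta\Delta^\top-\Pi_0\Pi_0^\top$. Since $\Pi_0V^\top=0$, membership in $\mathcal C$ means $(Z-Z_0)VV^\top(Z-Z_0)^\top\preceq\Omega$. The true pair is a member, so $\Omega\succeq0$ and

$$\mathcal C=\{Z_0+\Omega^{1/2}\Upsilon V^\dagger+Z':\ \|\Upsilon\|\le1,\ Z'V=0\}. \tag{10}$$

**Definition 4.1.** A model is *admissible* if $[A_i\ B_i]\in\mathcal C_i$ and $C_iX_i^-=Y_i^-$ for all $i$, with $D_i$ arbitrary. An *LTI controller* is any finite-dimensional LTI system with input $(x,y,b)$ and output $u$. It is *robust* if it solves Problem 1 for every admissible model. It is *quadratically robust* if, in addition, one $\mathcal P\succ0$ satisfies $\operatorname{He}(\mathcal A\mathcal P)\prec0$ for all the resulting closed-loop matrices $\mathcal A$.

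Let $(\Sigma,\hat\Sigma)$ be the internal model of a real monic polynomial $\mu$, and let $I_x$ and $I_\eta$ extract $x$ and $\eta$ from $\xi$. The program $\mathsf S(\mu)$ asks for $P\succ0$ and $S$ such that

$$XS=I_xP,\qquad
\begin{bmatrix}\operatorname{He}(\Lambda)+I_x^\top\Delta\Delta^\top I_x&S^\top\\S&-I_T\end{bmatrix}\prec0,\qquad
\Lambda:=\begin{bmatrix}\dot XS\\\hat\Sigma YS+\Sigma I_\eta P\end{bmatrix}. \tag{11}$$

For $\mu=1$ there is no $\eta$, and (11) is a stabilization test for the plant alone. We also define

$$\Phi(\lambda)=\begin{bmatrix}\dot X-\lambda X\\Y\end{bmatrix}\begin{bmatrix}\dot X-\lambda X\\Y\end{bmatrix}^*-\begin{bmatrix}\Delta\Delta^\top&0\\0&0\end{bmatrix}. \tag{12}$$

Assumptions 2.1–2.3 and 4.1 are in force from now on. The first lemma needs no common Lyapunov function.

**Lemma 4.1.** *If a robust LTI controller exists, then every $X_i$ has full row rank and $\Phi_i(0)\succ0$.*

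*Proof.* Suppose $v^\top X=0$ with $v\ne0$. Replacing $A$ by $A+\kappa vv^\top$ preserves admissibility and makes the closed-loop trace positive for large $\kappa$. This is impossible, so $X$ has full row rank and $C=YX^\dagger$.

Suppose $\Phi(0)\not\succ0$. Then $\|v^\top\dot X+\nu^\top Y\|\le\|v^\top\Delta\|$ for some real $(v,\nu)\ne0$. With the row vector $f=-[\nu^\top C\ \ 0]$, this reads

$$\|(f-v^\top Z_0)V\|\le\|v^\top\Omega^{1/2}\|.$$

We claim that $v^\top Z=f$ for some $Z\in\mathcal C$. If $v=0$, then $\nu^\top CX=0$, so $f=0$ and any $Z$ works. Otherwise, choose a contraction with $v^\top\Omega^{1/2}\Upsilon=(f-v^\top Z_0)V$, and take $Z'=\|v\|^{-2}vf(I-VV^\dagger)$ in (10).

For this model, set $w=0$ and choose $b$ with $y_i^*=\nu$. At the closed-loop equilibrium,

$$0=v^\top(Ax_i+Bu_i)=-\nu^\top y_i=-\|\nu\|^2.$$

Thus $\nu=0$, $v\ne0$, and $v^\top Z=0$. The closed-loop matrix is then singular, a contradiction. ∎

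The second lemma separates the imaginary modes from the SDP.

**Lemma 4.2.** *Let $\mu$ be real and monic with roots in $\overline{\mathbb C}_+$. Then $\mathsf S(\mu)$ is feasible if and only if $\mathsf S(\mu^+)$ is feasible and $\Phi(\lambda)\succ0$ at every imaginary root $\lambda$ of $\mu$.*

*Proof.* In either program, $XS=I_xP$ forces $X$ to have full row rank, so we assume this. Define

$$\hat A=\begin{bmatrix}\dot XX^\dagger&0\\\hat\Sigma C&\Sigma\end{bmatrix},\qquad W=\dot X(I-X^\dagger X)\dot X^\top-\Delta\Delta^\top.$$

Write $S=X^\dagger I_xP+S_\perp$ with $XS_\perp=0$. The Schur complement in (11) equals

$$\operatorname{He}(\hat AP)-I_x^\top WI_x+PI_x^\top(XX^\top)^{-1}I_xP+\tilde S^\top\tilde S,$$

where $\tilde S=S_\perp+(I-X^\dagger X)\dot X^\top I_x$. The choice $\tilde S=0$ is allowed. Hence $\mathsf S(\mu)$ is feasible exactly when some $P\succ0$ satisfies

$$\mathcal R(P):=\begin{bmatrix}\operatorname{He}(\hat AP)-I_x^\top WI_x&PI_x^\top\\I_xP&-XX^\top\end{bmatrix}\prec0. \tag{13}$$

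The real part of a Hermitian solution is a solution, so complex $P$ may be allowed. Solvability is then invariant under complex changes of the coordinate $\eta$. Controllable single-input pairs with the same characteristic polynomial are similar. We may therefore use the chain

$$\dot\eta^1=\lambda_1\eta^1+e,\qquad \dot\eta^l=\lambda_l\eta^l+\eta^{l-1}\quad(l\ge2),$$

where the $\lambda_l$ are the roots of $\mu$ with multiplicity, those of $\mu^+$ coming first.

Consider any such chain, and let $\lambda$ be one of its imaginary roots. For $a=\operatorname{col}(v,\omega)$ and $c\in\mathbb C^n$, consider the equation

$$a^*(\hat A-\lambda I)+c^*I_x=0. \tag{14}$$

With $\nu=\hat\Sigma^*\omega$, it says that $\omega^*\Sigma=\lambda\omega^*$ and $-c^*=v^*(\dot XX^\dagger-\lambda I)+\nu^*C$. The left eigenspace of $\Sigma$ at $\lambda$ has dimension $p_i$, and $\omega\mapsto\nu$ is injective on it by controllability. So $(a,c)\mapsto(v,\nu)$ maps the solutions of (14) bijectively onto $\mathbb C^{n+p_i}$.

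For these solutions, $v^*(\dot X-\lambda X)+\nu^*Y$ is the orthogonal sum of $-c^*X$ and $v^*\dot X(I-X^\dagger X)$. Since $\operatorname{Re}\lambda=0$, every Hermitian $P$ gives

$$\begin{bmatrix}a\\c\end{bmatrix}^*\mathcal R(P)\begin{bmatrix}a\\c\end{bmatrix}=-v^*Wv-c^*XX^\top c=-\begin{bmatrix}v\\\nu\end{bmatrix}^*\Phi(\lambda)\begin{bmatrix}v\\\nu\end{bmatrix}. \tag{15}$$

Necessity follows. Indeed, (13) and (15) give $\Phi(\lambda)\succ0$, and a principal submatrix of (13) is the inequality for $\mu^+$.

For sufficiency, append the imaginary roots one at a time. Suppose $P\succ0$ solves (13) for the current chain, and write

$$\hat A'=\begin{bmatrix}\hat A&0\\H&\lambda I\end{bmatrix},\qquad P'=\begin{bmatrix}P&P_1\\P_1^*&P_2\end{bmatrix}$$

for the extended one. Because $\bar\lambda=-\lambda$, the block $P_2$ cancels, and

$$\mathcal R'(P')=\mathcal R'(\operatorname{blkdiag}(P,0))+\operatorname{He}\big(L_1P_1L_2\big),\qquad L_1=\begin{bmatrix}\hat A-\lambda I\\H\\I_x\end{bmatrix},\quad L_2=[0\ \ I\ \ 0].$$

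On $\ker L_2$, the first term reduces to $\mathcal R(P)\prec0$. The space $\ker L_1^*$ is the solution space of (14) for the extended chain, where the first term is negative definite by (15). The projection lemma supplies $P_1$, and a large $P_2$ makes $P'\succ0$. ∎

We can now state the main result.

**Theorem 4.1.** *Under Assumptions 2.1–2.3 and 4.1, the following are equivalent.*

*(a) A quadratically robust LTI controller exists, with no restriction on its order or information structure.*

*(b) For each $i$, $\mathsf S_i(\mu_i^+)$ is feasible, and $\Phi_i(\lambda)\succ0$ for $\lambda=0$ and for every imaginary eigenvalue $\lambda$ of $E_i$.*

*(c) For each $i$, $\mathsf S_i(\mu_i)$ is feasible.*

*Given solutions $(P_i,S_i)$ in (c), set $K_i=U_iS_iP_i^{-1}$. There is $\delta^*>0$ such that the distributed controller (4), (5), (7), (8) is quadratically robust, and $y\to y^*$ exponentially, whenever $\theta\delta<\delta^*$. In particular, every $\delta>0$ works for $\theta=0$.*

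*Proof.* Lemma 4.2 gives (b)⇔(c).

**(c)⇒(a).** We prove the claim about the distributed controller. Fix an admissible model and put

$$A_{K,i}=\begin{bmatrix}A_i&0\\\hat\Sigma_iC_i&\Sigma_i\end{bmatrix}+\begin{bmatrix}B_i\\0\end{bmatrix}K_i.$$

With $\Pi_i=\dot X_i-Z_iV_i$, we have $A_{K,i}P_i=\Lambda_i-I_x^\top\Pi_iS_i$. Hence

$$\operatorname{He}(A_{K,i}P_i)\preceq\operatorname{He}(\Lambda_i)+I_x^\top\Delta_i\Delta_i^\top I_x+S_i^\top S_i\prec0.$$

Let $A_K$ and $P$ be the corresponding block diagonal matrices. Then $\operatorname{He}(P^{-1}A_K)\preceq-\beta I$ for some $\beta>0$ that does not depend on the model.

For $w=0$ and $b=0$, the closed loop is

$$\dot\xi=A_K\xi-\mathcal Bz,\qquad \dot z=-\delta\mathcal H(z+\theta\mathbf M^\top e),$$

where $\mathbf M=\operatorname{blkdiag}(\mathbf M_i)$ and $\mathcal B=\operatorname{blkdiag}(I_\eta^\top\hat\Sigma_i\mathbf M_i)$. By Section 3.2, a known matrix $\ell$ satisfies $\partial(\ell\xi)=e$. Set $\Psi=\mathcal H\mathbf M^\top\ell$ and $\tilde z=z+\theta\delta\Psi\xi$, so that $\dot{\tilde z}=-\delta\mathcal Hz$.

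The positive definite function $\mathcal V=\xi^\top P^{-1}\xi+\kappa\delta^{-1}\tilde z^\top\mathcal D\tilde z$, with $\kappa>0$, satisfies

$$\dot{\mathcal V}\le-\beta\|\xi\|^2-2\big(\xi^\top P^{-1}\mathcal B+\kappa\tilde z^\top\mathcal D\mathcal H\big)\big(\tilde z-\theta\delta\Psi\xi\big). \tag{16}$$

The right side is a quadratic form in $(\xi,\tilde z)$ that does not depend on the model. By (6), it is negative definite at $\theta\delta=0$ once $\kappa$ is large. Fix such a $\kappa$. The form stays negative definite for $\theta\delta$ below some $\delta^*>0$, so $\mathcal V$ is a common Lyapunov function.

Now let $w$ and $b$ be arbitrary, and freeze $z_i\equiv y^*$. The forcing of the $\xi_i$-equation is annihilated by $\mu_i(\partial)$, and $A_{K,i}$ is Hurwitz. That equation therefore has a solution annihilated by $\mu_i(\partial)$. Along it, $e_i=\mu_i(\partial)\phi_i=0$, so $\hat y^i=y^*$ and (5) holds. This is a solution of the full closed loop with $y\equiv y^*$. Every other solution with the same $w$ approaches it exponentially.

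**(a)⇒(b).** By Lemma 4.1, $\Phi_i(0)\succ0$, and each $C_i=Y_iX_i^\dagger$ is determined and has full row rank. By Lemma 4.2, it remains to show that $\mathsf S_i(\mu_i^E)$ is feasible.

Fix $i$, and fix admissible models for the other agents. Let $\chi$ be the state of the unforced closed loop, with $x_i=\mathcal J\chi$ and $\operatorname{col}(x_i,u_i)=\mathcal K\chi$. As a function of the model $Z$ of agent $i$, the closed-loop matrix is

$$\mathcal A(Z)=\mathcal A_0+\mathcal J^\top(Z-Z_0)\mathcal K,\qquad \mathcal J\mathcal A_0=Z_0\mathcal K,\qquad \mathcal J\mathcal J^\top=I. \tag{17}$$

*Step 1: a single inequality for the closed loop.* Let $k^\top V=0$ and $0\ne a\in\mathbb R^n$. By (10), $Z_0+\kappa ak^\top\in\mathcal C$ for every real $\kappa$. The Lyapunov inequality then forces $\operatorname{He}(\mathcal J^\top ak^\top\mathcal K\mathcal P)=0$, so $k^\top\mathcal K=0$. Thus $\mathcal K=VV^\dagger\mathcal K$.

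Apply Petersen's lemma to the contractions in (10), and rescale $\mathcal P$ to make the multiplier one. This gives

$$\operatorname{He}(\mathcal A_0\mathcal P)+\mathcal J^\top\Omega\mathcal J+\mathcal S^\top\mathcal S\prec0,\qquad \mathcal S:=V^\dagger\mathcal K\mathcal P. \tag{18}$$

*Step 2: an internal model inside the controller.* Let $G(s)=C\mathcal J(sI-\mathcal A_0)^{-1}\mathcal J^\top$. Take $Z=Z_0$, $b=0$, $\chi(0)=0$, and $w_j=0$ for $j\ne i$. For any $d\in\mathbb R^n$, choose $D_iw_i$ with Laplace transform $d/\mu^E(s)$. Since $y_i\to0$, the function $G/\mu^E$ has no pole in $\overline{\mathbb C}_+$.

Let $(\Sigma,\hat\Sigma)$ be the internal model of $\mu^E$. The spectra of $\Sigma$ and $\mathcal A_0$ are disjoint, so there is $\Theta$ with

$$\Theta\mathcal A_0=\Sigma\Theta+\hat\Sigma C\mathcal J. \tag{19}$$

This equation implies

$$(sI-\Sigma)^{-1}\Theta\mathcal J^\top=\Theta(sI-\mathcal A_0)^{-1}\mathcal J^\top-(sI-\Sigma)^{-1}\hat\Sigma G(s).$$

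As $\mu^E(s)(sI-\Sigma)^{-1}$ is polynomial, the right side has no pole in $\overline{\mathbb C}_+$. The left side is strictly proper and has no pole elsewhere. Hence $\Theta\mathcal J^\top=0$.

Suppose $\omega^\top\Theta=0$. Multiplying (19) by $\omega^\top$ on the left and $\mathcal J^\top$ on the right gives $\omega^\top\hat\Sigma C=0$. Therefore $\omega^\top\hat\Sigma=0$, and (19) gives $\omega^\top\Sigma\Theta=0$. Iterating, $\omega^\top\Sigma^l\hat\Sigma=0$ for all $l$, so $\omega=0$ by controllability. It follows that $\mathcal T=\operatorname{col}(\mathcal J,\Theta)$ has full row rank and satisfies $\mathcal T\mathcal J^\top=I_x^\top$.

*Step 3: compression to the local SDP.* Define

$$P=\mathcal T\mathcal P\mathcal T^\top\succ0,\qquad S=\mathcal S\mathcal T^\top-\Pi_0^\top I_x.$$

Since $V\Pi_0^\top=0$, we have $VS=\mathcal K\mathcal P\mathcal T^\top$, and in particular $XS=I_xP$. Using $\dot X=Z_0V+\Pi_0$, $\Pi_0\mathcal S=0$, (17), and (19), we obtain

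$$\Lambda=\mathcal T\mathcal A_0\mathcal P\mathcal T^\top-I_x^\top\Pi_0\Pi_0^\top I_x,\qquad S^\top S=\mathcal T\mathcal S^\top\mathcal S\mathcal T^\top+I_x^\top\Pi_0\Pi_0^\top I_x.$$

Consequently,

$$\operatorname{He}(\Lambda)+I_x^\top\Delta\Delta^\top I_x+S^\top S=\mathcal T\big[\operatorname{He}(\mathcal A_0\mathcal P)+\mathcal J^\top\Omega\mathcal J+\mathcal S^\top\mathcal S\big]\mathcal T^\top.$$

This is negative definite by (18), so $(P,S)$ solves $\mathsf S(\mu^E)$. ∎

**Remark 4.1.** One set of gains serves every game and graph allowed by Assumptions 2.2 and 2.3. For $\theta=0$, the design uses no network-wide information. For $\theta=1$, the bound $\delta^*$ is a network quantity, computable from (16).

**Remark 4.2.** Suppose (c) holds and the game has several NEs. For $\theta\delta$ small enough, the same controller selects the NE $y^\circ$ nearest to $\sum_i\varpi_iz_i(0)$. To see this, subtract the particular solution built on $y^\circ$. The deviation in $z$ starts in the subspace $\{z:\sum_i\varpi_iz_i\perp\ker\Gamma\}$. This subspace contains $\operatorname{im}\mathcal H$, so the deviations $z$ and $\tilde z$ remain in it. The form (6) is positive definite there, and (16) applies.

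Theorem 4.1 yields the largest tolerable noise level.

**Corollary 4.1.** *In the setting of Theorem 4.1, let $\Delta_i=\rho_iI$ with $\rho_i\ge0$. Let $\rho_i^{\rm s}$ be the supremum of the levels for which $\mathsf S_i(\mu_i^+)$ is feasible, or zero if there are none. A quadratically robust LTI controller exists if and only if, for each $i$, $Y_i$ has full row rank and*

$$\rho_i<\min\Big\{\rho_i^{\rm s},\ \min_\lambda\sigma_{n_i}\big((\dot X_i-\lambda X_i)(I-Y_i^\dagger Y_i)\big)\Big\}, \tag{20}$$

*where $\lambda$ runs over the imaginary roots of $\mu_i$.*

*Proof.* Take the Schur complement of $YY^\top$ in (12). Feasibility of (11) is preserved when $\rho_i$ is decreased or slightly increased. ∎

The equivalence extends to decay rates. Note that $\Omega_i\succ0$ whenever the inequality in Assumption 4.1 is strict.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $\alpha\ge0$, and suppose that for each $i$ either $\Omega_i\succ0$ or $E_i$ is singular. Some robust LTI controller satisfies $\operatorname{He}(\mathcal A\mathcal P)+2\alpha\mathcal P\prec0$ with a common $\mathcal P\succ0$ if and only if every $\mathsf S_i(\mu_i)$ is feasible with $\Lambda$ replaced by $\Lambda+\alpha P$. The distributed controller then has this property for $\theta=0$ and all large $\delta$.*

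*Proof.* For sufficiency, choose $\delta$ with $\delta\operatorname{He}(\mathcal D\mathcal H)\succ2\alpha\mathcal D$. The computation leading to (16) makes $\dot{\mathcal V}+2\alpha\mathcal V$ negative definite for large $\kappa$.

For necessity, we first show that $G(0)=0$. If $E_i$ is singular, this is part of Step 2. If $\Omega_i\succ0$, then $Z_0+\epsilon[A'\ 0]\in\mathcal C_i$ for every $A'$ and small $|\epsilon|$. Take $w=0$ and a $b$ with $y_i^*\ne0$. The equilibrium output equals $y_i^*$ for all these $\epsilon$. Differentiating at $\epsilon=0$ gives $G(0)A'\bar x_i=0$, where $\bar x_i\ne0$ is the equilibrium state. Since $A'$ is arbitrary, $G(0)=0$.

Thus $G/\mu_i$ has no pole in $\overline{\mathbb C}_+$, and Steps 1–3 apply with $\mu_i$ in place of $\mu_i^E$. The extra term $2\alpha\mathcal P$ in (18) compresses to $2\alpha P$. ∎

**Remark 4.3.** If all $\Omega_i\succ0$ and all $C_i$ have full row rank, the converse survives weaker demands on the controller. By the last proof, convergence for one $b$ with all $y_i^*\neq0$ is enough. It is also enough to reject only those $D_i$ that are consistent with the record. At $Z_0$ these contain an open set, and the response is linear in $D_i$.

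Finally, we compare with the earlier certificate.

**Proposition 4.1.** *For $N\ge3$, the hypotheses of Theorem 4.1 in Wang et al. (2026a) cannot all hold.*

*Proof.* We use their notation, and write $d_i=\sum_ja_{ij}$. Their conditions include $P_i\succeq\tau_iI$ and $\tau_i>2\alpha_i\gamma_i$, where $\gamma_i=\sum_j\|A_{{\rm cl},ij}\|$. As their proof shows, the remaining constraints give $\operatorname{He}(A_{{\rm cl},i}P_i)\preceq-P_i^2/\alpha_i$. Hence

$$\operatorname{He}(A_{{\rm cl},i}P_i)\preceq-(\tau_i/\alpha_i)P_i.$$

The block row of $A_{{\rm cl},i}$ for the estimates is $[0\ \ {-\delta d_iI}\ \ 0\ \ 0]$. So $-\delta d_i$ is an eigenvalue, which forces $\tau_i\le2\alpha_i\delta d_i$.

On the other hand, $A_{{\rm cl},ij}$ contains the block $\delta a_{ij}\mathbf H_{y_i}\mathbf H_{y_j}^\top$, where $\mathbf H_{y_i}$ deletes the $i$th block of $y$. Any third agent contributes an identity block to $\mathbf H_{y_i}\mathbf H_{y_j}^\top$. Thus $\gamma_i\ge\delta d_i$ and $\tau_i\le2\alpha_i\gamma_i$, a contradiction. ∎

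The proposition concerns the printed conditions. It does not say that their controller must fail.

## 5 Data-Driven NE Seeking without a Common Lyapunov Function

For constant disturbances, the separation in Theorem 4.1 does not depend on quadratic stability. Call the system

$$\dot\zeta=H_1\zeta+H_2x_i,\qquad u_i=H_3\zeta+H_4x_i \tag{21}$$

a *common stabilizer* for agent $i$ if its closed loop with every $[A\ B]\in\mathcal C_i$ is Hurwitz.

**Theorem 5.1.** *Let Assumptions 2.2, 2.3, and 4.1 hold. Let $E_i=0$ and let $V_i$ have full row rank for every $i$. A robust LTI controller exists if and only if every agent has a common stabilizer and $\Phi_i(0)\succ0$. In that case, any choice of common stabilizers gives a robust distributed controller through (4), (5), and (23) below, for every small $\epsilon>0$ and $\theta\delta$ below a positive bound depending on $\epsilon$.*

*Proof.* For necessity, Lemma 4.1 gives $\Phi_i(0)\succ0$. With the other models fixed, the rest of the closed loop is a common stabilizer for agent $i$.

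For sufficiency, write the loop formed by one agent and (21) as in (17). Put

$$\hat X=Z_0V,\qquad \mathcal L=V^\dagger\mathcal K\mathcal A_0^{-1}\mathcal J^\top\Omega^{1/2}.$$

Then $\hat X\mathcal L=\Omega^{1/2}$. For $Z$ in (10), $\det\mathcal A(Z)=\det\mathcal A_0\det(I+\Upsilon\mathcal L)$. This is nonzero for every contraction $\Upsilon$, so $\|\mathcal L\|<1$. Moreover,

$$\Phi(0)=\begin{bmatrix}\Phi_{11}&\hat XY^\top\\Y\hat X^\top&YY^\top\end{bmatrix},\qquad \Phi_{11}=\hat X\hat X^\top-\Omega=\hat X(I-\mathcal L\mathcal L^\top)\hat X^\top.$$

Define

$$S_0=Y^\top-(I-\mathcal L\mathcal L^\top)\hat X^\top\Phi_{11}^{-1}\hat XY^\top. \tag{22}$$

Then $\hat XS_0=0$ and $\operatorname{im}S_0\subseteq\operatorname{im}V^\top$. The local controller is

$$\begin{aligned}
\dot\eta&=e,\qquad r=-\epsilon\eta,\\
\dot\zeta&=H_1\zeta+H_2(x-XS_0r),\\
u&=US_0r+H_3\zeta+H_4(x-XS_0r).
\end{aligned} \tag{23}$$

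We show that the steady-state gain $G_Z$ from $r$ to $y$ has a positive definite symmetric part, uniformly on $\mathcal C$. Hold $r$ constant, set $w=0$, and consider the equilibrium. Put $\sigma=V^\dagger\operatorname{col}(x,u)$ and $\pi=-\Upsilon\sigma$. Then $y=Y\sigma$ and $\|\pi\|\le\|\sigma\|$, and $Z\operatorname{col}(x,u)=0$ gives $\hat X\sigma=\Omega^{1/2}\pi$.

The vector $\bar\chi=\operatorname{col}(x-XS_0r,\zeta)$ satisfies

$$\mathcal K\bar\chi=V(\sigma-S_0r),\qquad \mathcal A_0\bar\chi=\mathcal J^\top\Omega^{1/2}\pi.$$

Hence $\sigma=S_0r+\mathcal L\pi$. Set $g=Y^\top r$, $a=-\hat X^\top\Phi_{11}^{-1}\hat Xg$, and $\pi'=\pi-\mathcal L^\top a$. Then $\sigma-g=a+\mathcal L\pi'$, and

$$\begin{aligned}
2r^\top y&\ge2g^\top\sigma-\|\sigma\|^2+\|\pi\|^2\\
&=\|g\|^2-\|a+\mathcal L\pi'\|^2+\|\pi'+\mathcal L^\top a\|^2\\
&=\|g\|^2-a^\top(I-\mathcal L\mathcal L^\top)a+\pi'^\top(I-\mathcal L^\top\mathcal L)\pi'\\
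&\ge r^\top\big(YY^\top-Y\hat X^\top\Phi_{11}^{-1}\hat XY^\top\big)r.
\end{aligned}$$

The last matrix is a Schur complement of $\Phi(0)$. Therefore $\operatorname{He}(G_Z)\succeq cI$ on $\mathcal C$ for some $c>0$.

Now let $r$ evolve, with $z=0$ and $w=0$. Let $\tilde\chi$ be the deviation of $\operatorname{col}(x,\zeta)$ from its equilibrium for the current $r$. Then

$$\dot r=-\epsilon(G_Zr+C\mathcal J\tilde\chi),\qquad \dot{\tilde\chi}=\mathcal A(Z)\tilde\chi+O(\epsilon)(\|r\|+\|\tilde\chi\|).$$

Let $P_Z\succ0$ solve $\operatorname{He}(P_Z\mathcal A(Z))=-I$. The derivative of $\|r\|^2+\tilde\chi^\top P_Z\tilde\chi$ is at most

$$-c\epsilon\|r\|^2-(1-O(\epsilon))\|\tilde\chi\|^2+O(\epsilon)\|r\|\|\tilde\chi\|.$$

The constants are uniform, because $\mathcal C$ is compact when $V$ has full row rank. For small $\epsilon$, the local loop is thus Hurwitz for every $Z\in\mathcal C$.

Finally, repeat the proof of (c)⇒(a) with $\xi_i=\operatorname{col}(x_i,\zeta_i,\eta_i)$, and let $P^{-1}$ solve $\operatorname{He}(P^{-1}A_K)=-I$. The form in (16) now depends continuously on a model in a compact set, so $\kappa$ and $\delta^*$ can be chosen uniformly. The particular solution with $y\equiv y^*$ is constructed as before. ∎

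## 6 A Worked Example

Consider three agents with scalar decisions and costs $J_i=\tfrac12y_i^2+3y_iy_{i+1}-4y_i$, with indices modulo 3. Agent $i$ hears only agent $i-1$, so it never observes the other decision in its cost. The eigenvalues of $\Gamma$ are $4$ and $(-1\pm3\sqrt3\,\mathrm j)/2$. The unique NE is $(1,1,1)$. The game is not monotone, and full-information gradient play is unstable.

Each agent is a double integrator,

$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=[1\ \ 0],$$

subject to a sinusoid of frequency $\omega$. Suppose that the projected record satisfies $VV^\top=I_3$ and $\dot X=[A\ B]V$, and that the known noise bound is $\Delta=\rho I$.

For $\mu=1$, inequality (13) reduces to $\|A+P\|^2<1-\rho^2$, because $AA^\top+BB^\top=I$. For $P\succ0$, the symmetric part of $A+P$ has an eigenvalue above $1/2$. The skew part maps the corresponding unit eigenvector to an orthogonal vector of length $1/2$. Hence $\|A+P\|^2>1/2$. This bound is approached when the symmetric part is $tI$ with $t\downarrow1/2$, so $\rho^{\rm s}=1/\sqrt2$.

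The singular value in (20) is

$$\sigma_2\begin{bmatrix}1&0\\-\lambda&1\end{bmatrix}=\frac{\sqrt{4+|\lambda|^2}-|\lambda|}{2}.$$

By Corollary 4.1, a quadratically robust LTI controller exists exactly when

$$\rho<\min\Big\{\frac1{\sqrt2},\ \frac{\sqrt{4+\omega^2}-\omega}{2}\Big\}.$$

For $\omega\le1/\sqrt2$, distributed NE seeking tolerates as much noise as quadratic stabilization of one isolated agent. For higher frequencies, the test at $\mathrm j\omega$ sets the limit.

## 7 Conclusions

For quadratic games with a unique NE, strongly connected digraphs, and known exosystems, this paper characterized the records with ellipsoidally bounded derivative noise that permit quadratically stable NE seeking by LTI control. The conditions are local, do not depend on the game or the graph, and are the same for centralized and distributed designs. For constant disturbances and full-rank data, NE seeking was reduced to stabilization and one eigenvalue test without a common Lyapunov function. The converse results do not cover time-varying or nonlinear controllers. Nonconstant disturbances without a common Lyapunov function, noisy state or output samples, and nonlinear agents are also not treated.
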